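# Rate optimality of Cauchy increments for the random walk Metropolis algorithm with heavy-tailed convex target distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For heavy-tailed scale mixtures of normal distributions on $\mathbb R^d$, the random walk Metropolis (RWM) algorithm needs about $d^2$ iterations, and Gaussian increments are rate optimal. We determine the best rate over all increment distributions for every density proportional to $V^{-(d+\nu)}$ with $V$ convex and $\nu>0$. No symmetry, smoothness or moment is assumed. Up to logarithms, the rate is the value of an optimal design problem, whose criterion is the largest eigenvalue of a matrix plus its trace weighted by a tail parameter. Cauchy increments attain this rate, and no reversible sampler moving along state-independent directions does better. A second formula gives the best Gaussian rate up to constants. For one explicit target, the optimal RWM rate is exactly $d^2\log^2d$ and is attained by Cauchy increments, whereas every Gaussian increment needs $d^3$. For the worst target in the class, the optimal rate is exactly $d^3$.

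**Keywords:** Markov chain; Monte Carlo; Consistency; Convex measure; Weak Poincaré inequality; Optimal design

## 1 Introduction

Markov chain Monte Carlo (MCMC) approximates an integral by an average along a Markov chain. In the random walk Metropolis (RWM) algorithm, the chain adds a symmetric random increment to its state and accepts or rejects the result. The user chooses only the increment distribution. We ask how fast the algorithm can be when this choice is made as well as possible.

For light-tailed targets, Gaussian increments have been studied in detail. They need order $d$ iterations for smooth product targets (Roberts et al. [1997]) and for well-conditioned log-concave targets (Andrieu et al. [2024]). They need order $d^2$ for discontinuous product targets (Neal et al. [2012]). In the discontinuous case, Neal and Roberts [2011] found that Cauchy increments can have a larger expected squared jumping distance (ESJD). The ESJD concerns a single step, however, and by itself gives no upper bound on the running time.

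For heavy-tailed targets, Jarner and Roberts [2007] showed that heavy-tailed increments improve the polynomial convergence rate in a fixed dimension. Kamatani [2014] asked whether they also improve the dependence on $d$. For scale mixtures of normal distributions his answer was negative: Gaussian increments have rate $d^2$, and no symmetric increment has a smaller exponent. His proofs use rotational symmetry to reduce the problem to the radius.

Non-asymptotic results for heavy tails are less complete. For the Student distribution with $\kappa$ degrees of freedom, the bounds of Andrieu et al. [2023] give $O(d^3)$ when $\kappa>2$. Qin [2026] obtains $O(d^{2+2/\kappa})$, and also treats scale mixtures of smooth strongly log-concave laws. Chandrasekaran et al. [2009] prove polynomial bounds for the ball walk under a convexity condition that allows heavy tails. These upper bounds do not identify the optimal rate.

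In this paper we answer Kamatani's question for the convex measures of Borell [1975]. This class contains all Student distributions and all log-concave distributions, and it is closed under affine maps and conditioning on convex sets. To each target we attach a scatter matrix $\Sigma$, a tail parameter $\theta\in(0,1]$ and a convex set $\mathcal M$ of admissible jump matrices. Up to logarithms, the optimal rate is
$$
T=\min_{M\in\mathcal M}\left\{\lambda_{\max}(M^{-1}\Sigma)+\theta^2\operatorname{tr}(M^{-1}\Sigma)\right\}.
$$
Thus heavy tails replace a largest eigenvalue by a trace. Under rotational symmetry the optimal $M^{-1}\Sigma$ is of order $dI_d$, which explains the rates $d$ and $d^2$. Without this symmetry, both of Kamatani's conclusions can fail. The optimal rate can be $d^3$, and Gaussian increments can lose a factor of almost $d$. The latter already happens for the multivariate Cauchy distribution restricted to an orthant. Suitable Cauchy increments are optimal up to logarithms for every target in the class.

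The proofs use the Kannan–Lovász–Simonovits (KLS) inequality, now a theorem (see Bizeul et al. [2026]). We also draw on the following ideas.

- Reversibility reduces the lower bounds to moves that increase the density, as in Kamatani [2014].
- We work on a convex region of high acceptance, as in Kannan et al. [1997].
- We smooth test functions and apply a Cramér–Rao bound, as in Andrieu and Power [2026].
- We bound a variance by duality with a vector field, as Kook and Vempala [2026] do for hit-and-run.

The main new steps are the identification of the trace term in both bounds and the control of boundary terms by the fractional energy of a Cauchy increment.

Section 2 introduces the targets and the measure of efficiency. Section 3 states the results and Section 4 proves them. Auxiliary lemmas are in Sections A and B.

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and for volume, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $|x|_B^2=\langle x,Bx\rangle$. Positive constants $c,C$ depend at most on $\nu$, and $C_\epsilon$ depends at most on $\nu$ and $\epsilon$. None of them depends on $d$ or otherwise on the target. We write $x\asymp y$ if $cy\le x\le Cy$.

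## 2 Efficiency of high-dimensional MCMC

### 2.1 Assumption for the target distribution

**Assumption 1.** The target $P$ has a density $p\propto V^{-(d+\nu)}$, where $V:\mathbb R^d\to(0,\infty]$ is convex and $0<\nu\le1$.

The restriction $\nu\le1$ loses nothing. If $\nu>1$, then $V^{(d+\nu)/(d+1)}$ is convex, so the assumption holds with $\nu=1$. It also holds with $\nu=1$ for every log-concave density.

We use the classical projective representation of such measures. Let $K\subset\mathbb R^{d+1}$ be the closure of the convex set
$$
\{(z,a)\in\mathbb R^d\times(0,\infty):\ aV(z/a)\le1\}.
$$
The substitution $z=ax$ gives $\int_Ka^{\nu-1}=(d+\nu)^{-1}\int V^{-(d+\nu)}\in(0,\infty)$. Hence $K$ has nonempty interior and contains no half-infinite cylinder, so it is a convex body. It contains the origin.

Let $\mu$ be the uniform distribution on $K$, and let $\mu_\nu$ be the probability measure proportional to $a^{\nu-1}\mu$. Denote the coordinates by $(Z,A)$. By translating $P$ and multiplying $V$ by a constant, we arrange that $\mu$ has mean $(0,1)$. Set
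$$
\Sigma=\mathbb E_\mu[ZZ^{\mathsf T}],\qquad \theta^2=\operatorname{Var}_\mu(A).
$$
Since $A$ is positive and log-concave with mean one, $\theta\le1$. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$.

We need two facts on log-concave laws. First, a log-concave density $h$ on $\mathbb R^k$ with mean $0$ and covariance $I_k$ satisfies
$$
c_k1_{\{|x|\le c_k\}}\le h(x)\le C_ke^{-c_k|x|},\tag{2.1}
$$
with constants depending only on $k$ (see Section 5 of Lovász and Vempala [2007]). In particular, the $L^q$ norms of a centred log-concave variable are comparable for fixed finite $q\ge1$. Second, by Theorem 1.1 of Bizeul et al. [2026], every log-concave law $\pi$, in any dimension, satisfies the KLS inequality
$$
\operatorname{Var}_\pi(g)\le C\lambda_{\max}(\operatorname{Cov}\pi)\,\mathbb E_\pi|\nabla g|^2\tag{2.2}
$$
for locally Lipschitz $g$, with a universal constant $C$.

**Lemma 2.1.**

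(a) *Under $\mu_\nu$, the vector $X=Z/A$ has law $P$, and $U=(AV(X))^{d+\nu}$ is uniform on $(0,1)$ and independent of $X$.*

(b) *We have $\mu(A\le\eta)\le C\eta$ for $\eta>0$. For a universal $c_0\in(0,1)$ and both signs, $\mu(\pm(A-1)\ge c_0\theta)\ge c_0$.*

(c) *We have $1\le\mathbb E_\mu A^{\nu-1}\le C$. For functions $\psi$ and sets $E$, $\mathbb E_{\mu_\nu}|\psi|\le C\|\psi\|_{2/\nu}$ and $\mu_\nu(E)\ge c\,\mu(E)^2$.*

*Proof.* Under $\mu_\nu$, the density of $(X,A)$ is proportional to $a^{d+\nu-1}1_{\{aV(x)\le1\}}$. This gives (a). Part (b) follows from (2.1) applied to $(A-1)/\theta$; in particular, the density of $A$ is bounded by $C$ on $[0,1/2]$. By (b), $\mathbb E_\mu A^{-s}$ is bounded for each fixed $s\in[0,1)$. Part (c) now follows from the inequalities of Jensen, Hölder and Cauchy–Schwarz, because $2(1-\nu)/(2-\nu)<1$. $\square$

Thus $1/A$ is a random scale for $X$, and $\theta$ measures its relative fluctuation. The heavy-tailed regime is the one in which $\theta$ stays away from zero as $d\to\infty$.

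### 2.2 Admissible jump matrices

Identify $w\in\mathbb R^d$ with $(w,0)$, and let $\mathbf n=(\mathbf n_z,\mathbf n_a)$ be the outer unit normal of $K$. For $w\in\mathbb R^d$ and positive semidefinite $M$, define
$$
\|w\|_*=\frac1{|K|}\int_{\partial K}|\langle\mathbf n,w\rangle|,\qquad
\sigma(M)=\frac1{|K|}\int_{\partial K}|\mathbf n_z|_M .
$$
Equivalently, $\|w\|_*=2|w|\,|\mathrm{Proj}_{w^\perp}K|/|K|$, and $\sigma(M)=\sqrt{\pi/2}\,\mathbb E\|W\|_*$ for $W\sim N_d(0,M)$. If $\nu=1$ and $p$ is smooth and positive, the coarea formula gives $\|w\|_*=\int V|\langle\nabla p,w\rangle|$. The function $\sigma$ is monotone, subadditive and homogeneous of degree $1/2$. Put
$$
\mathcal M=\operatorname{conv}\{ww^{\mathsf T}:\|w\|_*\le1\},\qquad
\mathcal M_{\rm G}=\{M\succeq0:\sigma(M)\le1\}.
$$
Note that $\mathbb E[WW^{\mathsf T}]\in\mathcal M$ whenever $\mathbb E\|W\|_*^2\le1$.

**Definition 1.** Let $R(M)=\lambda_{\max}(M^{-1}\Sigma)+\theta^2\operatorname{tr}(M^{-1}\Sigma)$, with $R(M)=\infty$ for singular $M$. Set
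$$
T=\min_{M\in\mathcal M}R(M),\qquad T_{\rm G}=\min_{M\in\mathcal M_{\rm G}}R(M).
$$

The two terms of $R$ are the E- and A-criteria of experimental design. Both $T$ and $T_{\rm G}$ are invariant under linear changes of $x$, so in proofs we may take $\Sigma=I_d$.

For $w\ne0$ and $y\in K$, let $\ell_w(y)$ be the length of the interval $\{r:y+rw\in K\}$. Let $\rho_w(y)=\max\{r:y\pm rw\in K\}$, which is a concave function of $y$.

**Lemma 2.2.** *Let $\Sigma=I_d$.*

(a) *We have $\mu(\rho_w<r)\le r\|w\|_*$ and $\mu(\ell_w\ge4r)\le2e^{-r\|w\|_*}$.*

(b) *We have $|w|^2\le3\|w\|_*^2$.*

(c) *If $\mathbb E[WW^{\mathsf T}]=M$, then $\mathbb E\|W\|_*^2\le\sigma(M)^2$. If $W$ is also centred and log-concave, then $\sigma(M)\le C\,\mathbb E\|W\|_*$.*

(d) *We have $\sigma(I_d)\le Cd$.*

*Proof.* (a) Integration along chords gives $\|w\|_*=2\mathbb E_\mu[1/\ell_w]$ and
$$
h(r):=\mu(\rho_w\ge r)=\mathbb E_\mu(1-2r/\ell_w)^+ .
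$$
By Prékopa's theorem $h$ is log-concave, and $h(0)=1$, $h'(0+)=-\|w\|_*$. Therefore $1-r\|w\|_*\le h(r)\le e^{-r\|w\|_*}$. Finally, $\mu(\ell_w\ge4r)\le2h(r)$.

(b) Condition on the chord and use Jensen's inequality:
$$
1=\operatorname{Var}_\mu\langle Z,w/|w|\rangle\ge|w|^2\,\mathbb E_\mu\ell_w^2/12\ge|w|^2/(3\|w\|_*^2).
$$

(c) The first claim is Minkowski's integral inequality. For the second, integrate $|\mathbf n_z|_M\le C\,\mathbb E|\langle\mathbf n_z,W\rangle|$ over $\partial K$.

(d) Extend $\|\cdot\|_*$ to $\mathbb R^{d+1}$ by the same formula. For $y\in K$ and $y'\in\partial K$, we have $\langle\mathbf n(y'),y\rangle^+\le\langle\mathbf n(y'),y'\rangle$, because $0\in K$. Since $\int_{\partial K}\mathbf n=0$, the divergence theorem gives $\|y\|_*\le2(d+1)$. Now $(Z,0)=(Z,A)-A(0,1)$ and $(0,1)\in K$. Hence $\mathbb E_\mu\|Z\|_*\le4(d+1)$, and (c) applies. $\square$

**Proposition 2.1.** *We have $(d+\theta^2d^2)/3\le T\le T_{\rm G}\le C(d^2+\theta^2d^3)$.*

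*Proof.* Take $\Sigma=I_d$. By Lemma 2.2, $\operatorname{tr}M\le3$ on $\mathcal M$, and $cd^{-2}I_d\in\mathcal M_{\rm G}\subset\mathcal M$. $\square$

### 2.3 Consistency time

For a symmetric law $S$ on $\mathbb R^d$, let $\mathrm{RWM}(P,S)$ be the stationary chain that draws $W\sim S$ and moves from $x$ to $x+W$ with probability $\min\{1,p(x+W)/p(x)\}$.

More generally, a *line sampler* is a stationary $P$-reversible chain whose step can be realised with $X_1-X_0\in\mathbb RW$, for some random vector $W$ independent of $X_0$. Besides RWM, this covers hit-and-run and the single-site random-scan Gibbs sampler in any basis.

**Definition 2.** The *consistency time* $N_\epsilon$ of a stationary chain is the least integer $N\ge1$ such that
$$
\mathbb E\Big[\Big(\frac1n\sum_{k=0}^{n-1}f(X_k)-P(f)\Big)^2\Big]\le\epsilon
$$
for all $n\ge N$ and all measurable $f$ with $|f|\le1$. For $\mathrm{RWM}(P,S)$ we write $N_\epsilon(P,S)$.

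This is a non-asymptotic form of the rate of weak consistency in Kamatani [2014]. That paper tests functions of the radius or of finitely many coordinates, whereas we test all bounded functions.

Let $\mathcal E(f)=\frac12\mathbb E[(f(X_1)-f(X_0))^2]$ be the Dirichlet form. The next lemma is proved in Section A.

**Lemma 2.3.** *Consider a stationary $P$-reversible chain.*

(a) *If some $|f|\le1$ has $\operatorname{Var}_P(f)\ge v$ and $\mathcal E(f)\le1/\tau$, then $N_\epsilon\ge v\tau/2$ for $\epsilon<v/2$.*

(b) *If $\operatorname{Var}_P(f)\le\tau\mathcal E(f)+\epsilon$ for all $|f|\le1$, then $N_{6\epsilon}\le\lceil2\tau/\epsilon^2\rceil$.*

## 3 Main results

In this section $P$ satisfies Assumption 1 and $0<\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $\nu$. The step parameter $t>0$ depends only on $\nu$ and $\epsilon$.

### 3.1 Optimal rate for log-concave increment distributions

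We begin with the usual light-tailed increments: Gaussian, Laplace, uniform on a convex set, or any other symmetric log-concave law.

**Theorem 3.1.** *Every symmetric log-concave $S$ satisfies $N_\epsilon(P,S)\ge cT_{\rm G}$. If $\Gamma$ minimises $R$ on $\mathcal M_{\rm G}$, then*
$$
N_\epsilon\big(P,N_d(0,t^2\Gamma)\big)\le C_\epsilon T_{\rm G}.
$$

### 3.2 Optimal rate for general increment distributions

The following is the main result. Let $\xi_1,\xi_2,\dots$ be independent standard Cauchy variables.

**Theorem 3.2.** *Every line sampler satisfies $N_\epsilon\ge cT$. Conversely, there are vectors $w_1,\dots,w_m$, with $m\le2d^2$, such that RWM with the Cauchy increment*
$$
W=\frac{t}{m\log m}\sum_{i=1}^m\xi_iw_i
$$
*satisfies $N_\epsilon\le C_\epsilon T\log^3d$. If an independent $N_d(0,ct^2d^{-2}\Sigma)$ vector is added to $W$, then $N_\epsilon\le C_\epsilon(T\log^2d+d^2)$. In particular, if $\theta\ge1/\log d$, then*
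$$
cT\le\inf_SN_\epsilon(P,S)\le C_\epsilon T\log^2d.\tag{3.1}
$$

The next two examples are verified in Section 4.4.

**Example 1** (Elliptical symmetry). If $P$ is elliptically symmetric, then $T\asymp T_{\rm G}\asymp d+\theta^2d^2$. Gaussian increments are therefore optimal up to a constant among all line samplers. For the Student distribution with $\kappa\ge1$ degrees of freedom, the optimal rate is $d+d^2/\kappa$, uniformly in $d$ and $\kappa$.

**Example 2** (Positivity constraints). If $p(x)\propto(1+|x|^2)^{-(d+1)/2}$ on $[0,\infty)^d$, then $T\asymp d^2$ and $T_{\rm G}\asymp d^3$. Every Gaussian increment needs order $d^3$ iterations, whatever its covariance. Cauchy increments need $d^2$ up to logarithms.

### 3.3 Sharpness

Example 1 attains the lower bound in (3.1). The upper bound is attained as well, so the factor $\log^2d$ cannot be reduced.

**Theorem 3.3.** *Let $p(x)\propto\max\{1,|x|_\infty\}^{-(d+1)}$. Then $\theta^2=1/3$ and $T\asymp d^2$, but*
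$$
c\,d^2\log^2d\le\inf_SN_\epsilon(P,S)\le C_\epsilon\,d^2\log^2d .
$$
*The upper bound is attained by independent Cauchy coordinates of scale $2t/(d\log d)$. If $S$ is log-concave, or moves one coordinate at a time, then $N_\epsilon(P,S)\ge cd^3$.*

We also obtain the worst-case rate of the class, without logarithms.

**Theorem 3.4.** *For every $P$, the increment distribution $N_d(0,ct^2d^{-2}\Sigma)$ gives $N_\epsilon\le C_\epsilon d^3$. For every $d$ and $\nu$, there is a target for which every line sampler has $N_\epsilon\ge cd^3$.*

### 3.4 Discussion

- Up to logarithms, the gain available over Gaussian increments is $T_{\rm G}/T$. By Proposition 2.1 it is at most $Cd$. Examples 1 and 2 show that targets with the same tail index can lie at opposite ends of this range.

- Although $T$ involves only jump matrices, a good jump matrix does not make a good algorithm. In Theorem 3.3, single-coordinate steps of unit size realise the optimal matrix up to a constant. They still need $d^3$ iterations.

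- The same rates hold for total variation mixing of the lazy chain from a warm start (Section A). The results for RWM persist, with different constants, if $p$ is multiplied by a function bounded above and below. Indeed, $\operatorname{Var}_P$ and $\mathcal E$ then change by bounded factors.

- Since $\mathcal E$ is linear in $S$, a countable mixture over $t$ gives one increment distribution that works for every $\epsilon$. We have not optimised the dependence on $\epsilon$, and we do not discuss how to learn the $w_i$. We do not know whether the third logarithm is needed when $\theta<1/\log d$. Normal scale mixtures with an arbitrary mixing law need not satisfy Assumption 1.

## 4 Proofs

In Sections 4.1 and 4.2 we take $\Sigma=I_d$. We write $[x]_1$ for the truncation of $x\in\mathbb R$ to $[-1,1]$.

### 4.1 Proof of the lower bounds in Theorems 3.1 and 3.2

Consider one step $(X_0,W,X_1)$ of a line sampler. With an independent uniform variable $U$, set
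$$
A=U^{1/(d+\nu)}/V(X_0),\qquad Z=AX_0,\qquad Z'=AX_1.
$$
Then $(Z,A)$ has law $\mu_\nu$ and is independent of $W$. On the event $\{V(X_1)\le V(X_0)\}$ we have $(Z',A)\in K$. On that event, therefore,
$$
Z'=Z+rW,\qquad |r|\le\zeta_W(Z,A).\tag{4.1}
$$
Here $\zeta_w=\ell_w$ for a general line sampler, $\zeta_w=A1_{\{A\le\ell_w\}}$ for RWM, and $\zeta_0=0$. Put
$$
q=16/\nu,\qquad\varphi(w)=\|\zeta_w\|_q,\qquad M=\mathbb E[\varphi(W)^2WW^{\mathsf T}],\qquad\bar M=M+d^{-2}I_d.
$$

**Lemma 4.1.** *We have $\operatorname{tr}M\le C$ and $R(\bar M)\ge cT$. For RWM with log-concave $S$, we have $R(\bar M)\ge cT_{\rm G}$.*

*Proof.* Lemma 2.2(a) gives $\varphi(w)\le C/\|w\|_*$, so $cM\in\mathcal M$. Also $cd^{-2}I_d\in\mathcal M$. Since $\mathcal M$ is convex, $c\bar M\in\mathcal M$, which proves the first two claims.

For RWM, let $\delta=1/(4q)$. Then $\zeta_w\le\min\{A,\ell_w^{1+\delta}A^{-\delta}\}$. Since $\mathbb E_\mu A^{-1/2}\le C$, we obtain $\varphi(w)\le C\min\{1,\|w\|_*^{-1-\delta}\}$. Thus
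$$
M\preceq C\sum_{j\ge0}4^{-j(1+\delta)}M_j,\qquad M_j=\mathbb E\big[WW^{\mathsf T}\,\big|\,\|W\|_*\le2^j\big].
$$
The conditional laws are symmetric and log-concave, so $\sigma(M_j)\le C2^j$ by Lemma 2.2(c). Subadditivity and Lemma 2.2(d) give $\sigma(\bar M)\le C$. $\square$

For positive definite $B$, set
$$
\Delta_B=\min\big\{1,\ \big|\log|X_1|_B-\log|X_0|_B\big|\big\}.
$$

**Lemma 4.2.** *Let $k=\lfloor q\rfloor+1$. Then*
$$
\mathbb E\Delta_B^2\le C\operatorname{tr}(BMB)\,\big\||Z|_B^{-1}\big\|_q^4 .
$$
*If $\operatorname{tr}B\ge k\lambda_{\max}(B)$, then $\big\||Z|_B^{-1}\big\|_q^2\le C/\operatorname{tr}B$.*

*Proof.* By reversibility, $\mathbb E\Delta_B^2\le2\mathbb E[\Delta_B^2;V(X_1)\le V(X_0)]$. We use (4.1) and the inequality $\min\{1,|\log s|\}\le2|s^2-1|$. Given $W=w$, on the event in question,
$$
\Delta_B\le\frac{2\big||Z'|_B^2-|Z|_B^2\big|}{|Z|_B^2}
\le\frac{2\zeta_w\big(2|\langle Bw,Z\rangle|+\ell_w|w|\,|Bw|\big)}{|Z|_B^2}.
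$$
By (2.1) and Lemma 2.2(a),(b), the expression in parentheses has $L^q(\mu)$ norm at most $C|Bw|$. Apply Lemma 2.1(c), and then Hölder's inequality with eight factors. The conditional second moment on this event is at most $C\varphi(w)^2|Bw|^2\||Z|_B^{-1}\|_q^4$. Averaging over $w$ proves the first claim.

For the second, the eigenvalues of $kB/\operatorname{tr}B$ lie in $[0,1]$ and sum to $k$. This matrix is therefore a convex combination of orthogonal projections $\Pi$ of rank $k$. By convexity of $s\mapsto s^{-q/2}$,
$$
\mathbb E_\mu\big(k|Z|_B^2/\operatorname{tr}B\big)^{-q/2}\le\sup_\Pi\mathbb E_\mu|\Pi Z|^{-q}.
$$
The right-hand side is bounded by (2.1), since $q<k$. $\square$

*Proof of the lower bounds.* We may assume that $d$ exceeds a constant, because otherwise $T_{\rm G}\le C$ and $N_\epsilon\ge1$. By Lemmas 2.3(a) and 4.1, it suffices to find $f$ with
$$
|f|\le1,\qquad\operatorname{Var}_P(f)\ge c,\qquad\mathcal E(f)\le C/R(\bar M).\tag{4.2}
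$$
Let $B=\bar M^{-1}$, and let $C_1\ge k$ be a large constant.

*Case 1: $\theta^2\operatorname{tr}B\ge C_1\lambda_{\max}(B)$.* Then $R(\bar M)\le2\theta^2\operatorname{tr}B$. Take
$$
f(x)=\Big[\theta^{-1}\log\big(\sqrt{\operatorname{tr}B}/|x|_B\big)\Big]_1.
$$
We have $|f(X_1)-f(X_0)|\le2\Delta_B/\theta$ and $\operatorname{tr}(BMB)\le\operatorname{tr}B$. Lemma 4.2 gives $\mathcal E(f)\le C/(\theta^2\operatorname{tr}B)$.

For the variance, (2.2) gives
$$
\operatorname{Var}_\mu\big(|Z|_B^2/\operatorname{tr}B\big)\le C\operatorname{tr}(B^2)/(\operatorname{tr}B)^2\le C\theta^2/C_1.
$$
If $C_1$ is large, then $|\log(|Z|_B/\sqrt{\operatorname{tr}B})|\le c_0\theta/4$ outside a set of $\mu$-measure $c_0/2$. Moreover,
$$
\log\big(\sqrt{\operatorname{tr}B}/|Z/A|_B\big)=\log A-\log\big(|Z|_B/\sqrt{\operatorname{tr}B}\big).
$$
By Lemma 2.1(b), each of the events $\{\pm f(Z/A)\ge c_0/4\}$ has $\mu$-measure at least $c_0/2$. Lemma 2.1(c) transfers this to $\mu_\nu$, and (4.2) follows.

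*Case 2: $\theta^2\operatorname{tr}B<C_1\lambda_{\max}(B)$.* Then $R(\bar M)\le C\lambda_{\max}(B)$. Let $e$ be a unit eigenvector of $B$ for its largest eigenvalue, so that $1/\lambda_{\max}(B)=\langle e,Me\rangle+d^{-2}$. Set
$$
B_0=I_d/d,\qquad B_1=B_0+ee^{\mathsf T},\qquad f(x)=\big[\log(|x|_{B_1}/|x|_{B_0})\big]_1.
$$
For $j=0,1$ we have $\||Z|_{B_j}^{-1}\|_q\le\||Z|_{B_0}^{-1}\|_q\le C$, and
$$
\operatorname{tr}(B_jMB_j)\le2d^{-2}\operatorname{tr}M+2\langle e,Me\rangle\le C/\lambda_{\max}(B).
$$
Since $|f(X_1)-f(X_0)|\le\Delta_{B_0}+\Delta_{B_1}$, Lemma 4.2 gives $\mathcal E(f)\le C/\lambda_{\max}(B)$. Finally,
$$
f(Z/A)=\big[\tfrac12\log\big(1+d\langle e,Z\rangle^2/|Z|^2\big)\big]_1.
$$
By (2.2), $|Z|^2/d\in[1/2,2]$ outside a set of $\mu$-measure $C/d$. By (2.1), for a small universal $s>0$, both $\{|\langle e,Z\rangle|\le s\}$ and $\{|\langle e,Z\rangle|\ge4s\}$ have $\mu$-measure at least $c$. Off the exceptional set, $d\langle e,Z\rangle^2/|Z|^2$ is at most $2s^2$ on the first event and at least $8s^2$ on the second. Lemma 2.1(c) again gives (4.2). $\square$

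### 4.2 Proof of the upper bounds in Theorems 3.1 and 3.2

We treat Gaussian and Cauchy increments together. Let $\Gamma\in\mathcal M_{\rm G}$, $m\ge2$, $\|w_i\|_*\le1$ and $M=m^{-1}\sum_iw_iw_i^{\mathsf T}$. With an independent $\xi_0\sim N_d(0,I_d)$, set
$$
W=t\Big(\Gamma^{1/2}\xi_0+\frac1{m\log m}\sum_{i=1}^m\xi_iw_i\Big).\tag{4.3}
$$
Either part may vanish. Define
$$
R_1=\min\{\lambda_{\max}(\Gamma^{-1}),\ \lambda_{\max}(M^{-1})\log^3m\},\qquad
R_2=\theta^2\min\{\operatorname{tr}(\Gamma^{-1}),\ \operatorname{tr}(M^{-1})\log^2m\},
$$
where a term involving a singular matrix is $\infty$.

**Proposition 4.1.** *For each $\epsilon\in(0,1)$ there is $t=t(\nu,\epsilon)>0$ such that RWM with increment (4.3) satisfies*
$$
\operatorname{Var}_P(f)\le C_\epsilon(R_1+R_2)\,\mathcal E(f)+\epsilon\qquad\text{for all }|f|\le1 .
$$

*Proof.* We may assume that $\Gamma$ or $M$ is invertible. Then $W$ has a density with integrable gradient. As in Proposition 2.1, $R_1\ge c$ and $R_2\ge c\theta^2d^2$. Write $B=M^{-1}$ when it exists.

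**Step 1: a convex region of high acceptance.** Splitting each $|\xi_i|$ at $m$ gives
$$
\mathbb E\Big(\frac1m\sum_i|\xi_i|\Big)^{1/2}
\le\mathbb E\big[|\xi_1|;|\xi_1|\le m\big]^{1/2}+\sqrt m\,\mathbb E\big[|\xi_1|^{1/2};|\xi_1|>m\big]\le C\sqrt{\log m}.
$$
Hence $\mathbb E\|W\|_*^{1/2}\le C\sqrt t$. The function $F(y)=\mathbb E[\rho_W(y)^{-1/2}]$ is convex on $K$, because each $\rho_w$ is concave. By Lemma 2.2(a),
$$
\mathbb E_\mu F\le2\,\mathbb E\|W\|_*^{1/2}\le C\sqrt t.
$$
Take $t=\eta^3$, and consider the convex set
$$
K'=\{(z,a)\in K:\ \eta\le a\le1/\eta,\ \ F(z,a)\le\sqrt\eta/2,\ \ |z|_B^2\le\eta^{-1}\operatorname{tr}B\}.
$$
The last condition is omitted if $M$ is singular. By Lemma 2.1(b) and Markov's inequality, $\mu(K\setminus K')\le C\eta$. By Lemma 2.1(c), we can fix $\eta=\eta(\nu,\epsilon)$ and a smooth convex body $D$ in the interior of $K'$ such that
$$
\mu(D)\ge1/2,\qquad\mu_\nu(K\setminus D)\le\epsilon/8.
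$$
Let $\mathbb E_D$, $\operatorname{Var}_D$ and $\|\cdot\|_{q,D}$ refer to the uniform law on $D$. On $D$, this law and $\mu_\nu$ are comparable within a factor $C_\epsilon$.

For $y=(z,a)\in D$, Markov's inequality gives $\mathbb P(\rho_W(y)\le a)\le\sqrt a\,F(y)\le1/2$. With $x=z/a$, it follows that
$$
\mathbb P\big(aV(x+W)\le1\big)\ge1/2.\tag{4.4}
$$

**Step 2: smoothing.** Let $\chi_a=\min\{1,(aV)^{-2(d+\nu)}\}$, and define
$$
\gamma(x,a)=\mathbb E\chi_a(x+W),\qquad h(x,a)=\frac{\mathbb E[(f\chi_a)(x+W)]}{\gamma(x,a)},
$$
$$
\omega(x,a)=\mathbb E\big[(f(x+W)-f(x))^2\chi_a(x+W)\big].
$$
We regard $f$, $\gamma$ and $\omega$ as functions on $D$ through $x=z/a$, and put $G(z,a)=h(z/a,a)$. By (4.4), $\gamma\ge1/2$ on $D$. Thus $G$ is Lipschitz on $D$, and $|G|\le1$.

Under $\mu_\nu$, given $X=x$, Lemma 2.1(a) shows that $\chi_A(x')=\min\{1,(\varrho/U)^2\}$ with $\varrho=p(x')/p(x)$. Its mean is at most $2\min\{1,\varrho\}$. Therefore $\mathbb E_{\mu_\nu}\omega\le4\mathcal E(f)$, and
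$$
\mathbb E_D\,\omega\le C_\epsilon\mathcal E(f).\tag{4.5}
$$

Since $h$ is a weighted mean,
$$
\omega=\mathbb E\big[(f(x+W)-h)^2\chi_a(x+W)\big]+\gamma\,(h-f(x))^2.\tag{4.6}
$$
Let $\mathcal RG=\langle z,\nabla_zG\rangle+a\partial_aG$ be the derivative along rays, which equals $a\partial_ah$. Because $|a\partial_a\chi_a|\le2(d+\nu)\chi_a$, equation (4.6) and the Cauchy–Schwarz inequality give, almost everywhere on $D$,
$$
(G-f)^2\le2\omega,\qquad(\mathcal RG)^2\le Cd^2\omega.\tag{4.7}
$$

Next fix $(x,a)$, and apply Lemma B.1 to $\Phi=(f-h(x,a))\chi_a$. By (4.6), $\operatorname{Var}\Phi(x+W)\le\omega(x,a)$. Also
$$
\mathbb E\Phi(x'+W)=\gamma(x',a)\big(h(x',a)-h(x,a)\big).
$$
Since $\gamma\ge1/2$ and $a\ge\eta$ on $D$, we obtain for $y\in D$
$$
|\nabla_zG|_\Gamma^2\le C_\epsilon\omega,\qquad\frac1m\sum_i\langle w_i,\nabla_zG\rangle^2\le C_\epsilon\,\omega\,m\log^2m,\tag{4.8}
$$
$$
\frac1m\sum_i\int_{\mathbb R}\big(G(y+rw_i)-G(y)\big)^21_D(y+rw_i)\frac{dr}{r^2}\le C_\epsilon\,\omega\log m.\tag{4.9}
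$$

**Step 3: duality.** From now on, $\nabla$, $\Delta$ and boundary integrals refer to the coordinates $(z,b)$ with $b=(a-1)/\theta$. In these coordinates, $\mu$ has covariance at most $2I_{d+1}$, and so the uniform law on $D$ has covariance at most $4I_{d+1}$. By (2.2), its Poincaré constant is at most a universal $C_0$.

Let $u\in C^2(D)$ solve $u-\Delta u=G$ with the Neumann boundary condition. The maximum principle gives $|u|\le1$, and hence $|\Delta u|\le2$. On a convex domain, a Neumann function satisfies $\mathbb E_D|\nabla^2u|^2\le\mathbb E_D(\Delta u)^2$ in the Hilbert–Schmidt norm (Theorem 3.1.1.1 of Grisvard [1985]). Integration by parts gives
$$
\mathbb E_D|\nabla u|^4=-\mathbb E_D\big[u\big(|\nabla u|^2\Delta u+2\langle\nabla u,\nabla^2u\,\nabla u\rangle\big)\big]\le6\,(\mathbb E_D|\nabla u|^4)^{1/2}.
$$
Thus, with $s=\theta\,\partial_bu/a$,
$$
\|\nabla u\|_{4,D}+\|\nabla^2u\|_{2,D}\le C,\qquad\|s\|_{4,D}+\|\nabla s\|_{2,D}\le C_\epsilon\theta.\tag{4.10}
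$$

For a field $v:D\to\mathbb R^d$, write $I(v)=\mathbb E_D\langle\nabla_zG,v\rangle$. Expansion in Neumann eigenfunctions gives the inequality in
$$
\frac{\operatorname{Var}_D(G)}{1+C_0}\le\mathbb E_D\langle\nabla G,\nabla u\rangle
=I(\nabla_zu)-I(sz)+\mathbb E_D[s\,\mathcal RG].\tag{4.11}
$$
The equality holds because $\partial_bG\,\partial_bu=s\,a\partial_aG$. By (4.5), (4.7) and (4.10), the square of the last term is at most $C_\epsilon\theta^2d^2\mathcal E(f)\le C_\epsilon R_2\mathcal E(f)$. We claim that
$$
I(\nabla_zu)^2\le C_\epsilon R_1\mathcal E(f),\qquad I(sz)^2\le C_\epsilon R_2\mathcal E(f).\tag{4.12}
$$

**Step 4: the Gaussian part.** Suppose that $\Gamma$ is invertible. By (4.5) and (4.8), $I(v)^2\le C_\epsilon\mathcal E(f)\,\mathbb E_D|v|^2_{\Gamma^{-1}}$. By (4.10) and (2.1),
$$
\mathbb E_D|\nabla_zu|^2_{\Gamma^{-1}}\le C\lambda_{\max}(\Gamma^{-1}),\qquad
\mathbb E_D|sz|^2_{\Gamma^{-1}}\le\|s\|_{4,D}^2\big\||z|^2_{\Gamma^{-1}}\big\|_{2,D}\le C_\epsilon\theta^2\operatorname{tr}(\Gamma^{-1}).
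$$
This proves (4.12) with the first entry of each minimum.

**Step 5: the Cauchy part.** Suppose that $M$ is invertible, and put $\beta_i=\langle Bw_i,v\rangle$. Then
$$
v=\frac1m\sum_i\beta_iw_i,\qquad\frac1m\sum_i\beta_i^2=|v|_B^2,\qquad\frac1m\sum_i|Bw_i|^2=\operatorname{tr}B.
$$
In particular, $I(v)=m^{-1}\sum_i\mathbb E_D[\beta_i\langle w_i,\nabla_zG\rangle]$, where terms with $w_i=0$ can be dropped.

Apply Lemma B.2 with $J=\lceil\log_2m\rceil$ on each chord $r\mapsto y+rw_i$ of $D$. Then use the Cauchy–Schwarz inequality over chords and over $i$. By (4.5), (4.8), (4.9) and $|w_i|^2\le3$,
$$
I(v)^2\le C_\epsilon\mathcal E(f)\log^2m\cdot\frac1m\sum_i\Big\{\frac1{|D|}\int_{\partial D}\beta_i^2|\langle\mathbf n,w_i\rangle|+\mathbb E_D\big[\beta_i^2+|\nabla\beta_i|^2\big]\Big\}.
$$
The set of $y\in D$ for which one of $y\pm w_i/4$ lies outside $D$ has volume at most
$$
\tfrac12|w_i|\,|\mathrm{Proj}_{w_i^\perp}K|=\tfrac14\|w_i\|_*|K|\le\tfrac12|D|.
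$$
Hence Lemma B.3 applies. For every $L\ge1$,
$$
I(v)^2\le C_\epsilon\mathcal E(f)\,L\log^2m\cdot\frac1m\sum_i\Big\{\mathbb E_D\big[\beta_i^2+|\nabla\beta_i|^2\big]+e^{-L}\|\beta_i\|_{3,D}^2\Big\}.\tag{4.13}
$$

For $v=\nabla_zu$, we have
$$
\frac1m\sum_i(\beta_i^2+|\nabla\beta_i|^2)\le\lambda_{\max}(B)\big(|\nabla u|^2+|\nabla^2u|^2\big),\qquad\beta_i^2\le m\lambda_{\max}(B)|\nabla u|^2.
$$
Taking $L=1+\log m$ gives $I(\nabla_zu)^2\le C_\epsilon\lambda_{\max}(B)\log^3m\;\mathcal E(f)$.

For $v=sz$, we have $\beta_i=s\langle Bw_i,z\rangle$. By Hölder's inequality, (2.1) and (4.10),
$$
\|\beta_i\|_{3,D}\le\|s\|_{4,D}\|\langle Bw_i,z\rangle\|_{12,D}\le C_\epsilon\theta|Bw_i|.
$$
By the definition of $K'$,
$$
\frac1m\sum_i\mathbb E_D|\nabla\beta_i|^2\le2\,\mathbb E_D\big[|z|_B^2|\nabla s|^2+s^2\operatorname{tr}B\big]\le C_\epsilon\theta^2\operatorname{tr}B.
$$
Taking $L=1$ gives $I(sz)^2\le C_\epsilon\theta^2\operatorname{tr}(B)\log^2m\;\mathcal E(f)$. This completes the proof of (4.12).

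**Step 6: conclusion.** By (4.5), (4.7), (4.11) and (4.12),
$$
\operatorname{Var}_P(f)\le4\mu_\nu(K\setminus D)+C_\epsilon\mathbb E_D(f-\mathbb E_DG)^2
\le\frac\epsilon2+C_\epsilon\mathcal E(f)+C_\epsilon\sqrt{(R_1+R_2)\mathcal E(f)}.
$$
The proposition follows from the inequality of arithmetic and geometric means. $\square$

*Proof of the upper bounds.* Combine Proposition 4.1, at accuracy $\epsilon/6$, with Lemma 2.3(b). For Theorem 3.1, take all $w_i=0$.

For Theorem 3.2, let $M^*$ minimise $R$ on $\mathcal M$. By Carathéodory's theorem, $M^*$ is a convex combination $\sum_{j\le k}\lambda_jv_jv_j^{\mathsf T}$, with $\|v_j\|_*\le1$ and $k=d(d+1)/2+1$. List each $v_j$ exactly $\lceil k\lambda_j\rceil$ times. This gives vectors $w_1,\dots,w_m$ with $k\le m\le2k\le2d^2$ and $M\succeq M^*/2$. Hence $R(M)\le2T$.

The choice $\Gamma=0$ gives $R_1+R_2\le CT\log^3d$. The choice $\Gamma=cd^{-2}I_d$ gives $R_1\le Cd^2$ and $R_2\le CT\log^2d$. If $\theta\ge1/\log d$, then $d^2\le3T\log^2d$ by Proposition 2.1, which proves (3.1). $\square$

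### 4.3 Proof of Theorem 3.3

Here $K=[-2,2]^d\times[0,2]$. Thus
$$
\Sigma=\tfrac43I_d,\qquad\theta^2=\tfrac13,\qquad\|w\|_*=\tfrac12|w|_1,\qquad\sigma(M)=\tfrac12\sum_i\sqrt{M_{ii}}.
$$
Taking $w_1,\dots,w_d$ to be twice the coordinate vectors gives $M=4I_d/d$, so $T\asymp d^2$. With these vectors, Proposition 4.1 and Lemma 2.3(b) give $N_\epsilon\le C_\epsilon(d\log^3d+d^2\log^2d)$. This is the upper bound.

On $\mathcal M_{\rm G}$ we have $\operatorname{tr}(M^{-1})\ge\sum_i1/M_{ii}\ge d^3/4$. Theorem 3.1 then gives the claim for log-concave $S$.

For the remaining claims, assume that $d$ is large. Rescale so that $X=Z/A$, where $Z$ and $A$ are independent and uniform on $Q=[-1,1]^d$ and $(0,1)$. By Lemma 2.1(a),
$$
2\mathcal E(f)=\mathbb E\big[(f(X+W)-f(X))^2;\ Z+AW\in Q\big].
$$
Condition on $A$ and $W$, and write $v=AW$. The acceptance event is $H=\bigcap_iH_i$, where the events $H_i=\{|Z_i+v_i|\le1\}$ are independent. We may assume $|v|_\infty<2$. Then $\mathbb P(H_i)=1-|v_i|/2\le e^{-|v_i|/2}$.

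**Arbitrary increments.** The test function averages many estimators of the log-scale. Let $J=\lfloor\frac18\log_2d\rfloor$, and let $k$ range over $\{2,4,8,\dots,2^J\}$. Define
$$
s_k(x)=\frac{k+1}d\sum_ix_i^k,\qquad F(x)=\frac1J\sum_k\frac1k\log s_k(x),\qquad f=[F]_1.
$$
Then $F(X)=F(Z)-\log A$ and $F(X+W)-F(X)=F(Z+v)-F(Z)$.

Call $z\in Q$ *good* if $|s_k(z)-1|\le d^{-1/4}$ for all $k$. By Hoeffding's inequality, $Z$ fails to be good with probability at most $2Je^{-d^{1/4}/2}$. The same bound holds for the event that $H$ occurs and $Z+v$ is not good. In particular, $F(Z)\to0$ in probability, and so $\operatorname{Var}_P(f)\ge c$.

On $H$ we have $|s_k(Z+v)-s_k(Z)|\le k(k+1)|v|_1/d$. If both points are good, the mean value theorem therefore gives
$$
F(Z+v)-F(Z)=\frac1{Jd}\sum_i\delta_i+O\big(d^{-9/8}|v|_1\big),\tag{4.14}
$$
where
$$
\delta_i=\Psi(Z_i+v_i)-\Psi(Z_i),\qquad\Psi(z)=\sum_k(1+1/k)z^k.
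$$

Since $\Psi$ is even, the reflection $z\mapsto-z-v_i$ shows that $\mathbb E[\delta_i;H_i]=0$. Also $(k+1)|z|^{k-1}\le3\sum_{j=k/2}^{k-1}|z|^j$, so $|\Psi'(z)|\le3/(1-|z|)$ on $(-1,1)$. On $H_i$, let $r$ be the distance from the segment joining $Z_i$ and $Z_i+v_i$ to $\{-1,1\}$. Then $|\delta_i|\le6\log(1+|v_i|/r)$, and hence
$$
\mathbb E[\delta_i^2;H_i]\le36\int_0^\infty\log^2(1+|v_i|/r)\,dr=C|v_i|.
$$
By independence,
$$
\mathbb E\Big[\Big(\sum_i\delta_i\Big)^2;H\Big]=\sum_i\mathbb E[\delta_i^2;H_i]\prod_{j\ne i}\mathbb P(H_j)\le C|v|_1e^{1-|v|_1/2}\le C.
$$
The remainder in (4.14) contributes at most $Cd^{-9/4}|v|_1^2e^{-|v|_1/2}\le Cd^{-9/4}$. Points that are not good contribute at most $CJe^{-d^{1/4}/2}$, since $|f|\le1$. These bounds are uniform in $v$. Thus $\mathcal E(f)\le C/(Jd)^2$ for every $S$, and Lemma 2.3(a) gives $N_\epsilon(P,S)\ge cd^2\log^2d$.

**Single-coordinate increments.** Take $f(x)=[\log|x|_\infty]_1$, which again has variance at least $c$. Suppose that only $v_1$ is nonzero, and let $Y=\max_{i\ge2}|Z_i|$. On $H$, the change in $f$ is at most $\log(1/Y)$. It vanishes unless $|Z_1|$ or $|Z_1+v_1|$ lies in $(Y,1]$. Its second moment is therefore at most
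$$
2\,\mathbb E[(1-Y)\log^2(1/Y)]\le2\,\mathbb E\log^3(1/Y)=12(d-1)^{-3}.
$$
Lemma 2.3(a) completes the proof. $\square$

### 4.4 Proof of Theorem 3.4 and the examples

*Proof of Theorem 3.4.* The upper bound follows from Proposition 4.1 with $\Gamma=cd^{-2}\Sigma$ and all $w_i=0$.

Ball [1991] proved that in every dimension there is a convex body $\Omega\subset\mathbb R^d$ of volume one, all of whose hyperplane projections have volume at least $c\sqrt d$. Centre $\Omega$ at its barycentre, and let $V$ be the maximum of $1/2$ and the gauge of $\Omega$. Then $K=\Omega\times[0,2]$, $\theta^2=1/3$ and $\|w\|_*\ge c\sqrt d\,|w|$. Hence $\operatorname{tr}M\le C/d$ on $\mathcal M$.

The uniform law on $\Omega$ has entropy zero. Since the normal law maximises entropy for a given covariance, $(\det\Sigma)^{1/d}\ge1/(2\pi e)$. Therefore, for $M\in\mathcal M$,
$$
\operatorname{tr}(M^{-1}\Sigma)\ge d\Big(\frac{\det\Sigma}{\det M}\Big)^{1/d}\ge\frac{cd^2}{\operatorname{tr}M}\ge cd^3.
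$$
Now apply Theorem 3.2. $\square$

*Example 1.* Take $\Sigma=I_d$, so that $K$ is invariant under orthogonal transformations of $z$. The projection of $K$ along $w$ then equals its central section. Thus $\|w\|_*/(2|w|)$ is the density of $Z_1$ at $0$, which is bounded by (2.1). Hence $\sigma(I_d)\le C\sqrt d$ and $T_{\rm G}\le C(d+\theta^2d^2)$. Proposition 2.1 gives the matching lower bound.

For the Student distribution with $\kappa\ge1$, take $\nu=1$. By Lemma 2.1(a), $A$ is a multiple of $U^{1/(d+1)}Y^s$, where $Y\sim\mathrm{Beta}(\kappa/2,d/2)$ is independent of $U$ and $s=(d+\kappa)/(2d+2)\le\kappa/2$. Let $\psi(r)=\log\mathbb EY^r$. For $0\le r\le\kappa$,
$$
\psi''(r)=\sum_{j\ge0}\Big\{\big(\tfrac\kappa2+r+j\big)^{-2}-\big(\tfrac{\kappa+d}2+r+j\big)^{-2}\Big\}\asymp\frac d{\kappa(\kappa+d)}.
$$
Thus $\psi(2s)-2\psi(s)\asymp1/\kappa+1/d$. The factor $U^{1/(d+1)}$ adds a nonnegative $O(d^{-2})$ term to $\log(1+\theta^2)$. Therefore $\theta^2\asymp1/\kappa+1/d$.

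*Example 2.* Before centring, $K$ is the part of a ball of radius of order $\sqrt d$ that lies in $[0,\infty)^{d+1}$. Its coordinates $Y_i$ are exchangeable with mean one, and any two are asymptotically independent and half-normal. After centring, $A=Y_{d+1}$ and $Z_i=Y_i-Y_{d+1}$. Hence $\theta\asymp1$ and $\Sigma=v(I_d+\mathbf 1\mathbf 1^{\mathsf T})$ with $v\asymp1$.

Centring is a shear, which does not change $\|\cdot\|_*$. Before the shear, each flat face has area $\alpha|K|$, where $\alpha\asymp1$ is the density of $Y_1$ at $0$. The face is also the projection of $K$ along the corresponding axis. So $\alpha|w|_1\le\|w\|_*\le2\alpha|w|_1$. As in Section 4.3, $cI_d/d\in\mathcal M$, while $\operatorname{tr}(M^{-1})\ge cd^3$ on $\mathcal M_{\rm G}$. With Proposition 2.1, this gives $T\asymp d^2$ and $T_{\rm G}\asymp d^3$.

## A Some properties of the consistency time

*Proof of Lemma 2.3.* Let $\Pi$ be the transition operator. Let $\varsigma$ be the spectral measure of $I-\Pi$ for $f-P(f)$. It is supported in $[0,2]$ and has mass at most one.

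(a) Since $(1-s)^k\ge1-ks$ on $[0,2]$,
$$
\operatorname{Cov}(f(X_0),f(X_k))\ge v-k/\tau.\tag{A.1}
$$
For $n\le v\tau/2$, the average of $n$ terms therefore has variance at least $v/2>\epsilon$.

(b) Let $\delta=\epsilon/\tau$ and $g=\delta(\delta+I-\Pi)^{-1}f$. This is an average of the functions $\Pi^kf$, so $|g|\le1$. Moreover,
$$
\mathcal E(g)=\int\frac{\delta^2s}{(\delta+s)^2}\,\varsigma(ds)\le\frac\delta4.
$$
The hypothesis gives $\varsigma([0,\delta])\le4\operatorname{Var}_P(g)\le5\epsilon$. For $s>\delta$, we have $n^{-2}\sum_{j,k<n}(1-s)^{|j-k|}\le2/(n\delta)$. The variance of the average is thus at most $5\epsilon+2\tau/(n\epsilon)$. $\square$

The same hypotheses control total variation. Under (a), start from the density $1+(f-P(f))/2\le2$ with respect to $P$. By (A.1), the bias of $f(X_n)$ is at least $(v-n/\tau)/2$.

Under (b), start the lazy chain from a density $g_0\le\Lambda$, and let $g_n$ be its density at time $n$. Since $s(1-s/2)^{2n}\le1/n$, we have $\mathcal E(g_n/\Lambda)\le1/n$. Hence the $\chi^2$-divergence $\operatorname{Var}_P(g_n)$ is at most $\Lambda^2(\tau/n+\epsilon)$.

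## B Proof of technical lemmas

### B.1 Lower bounds for a variance

Inequalities of the following type are classical for Gaussian and Poisson functionals; see Houdré and Pérez-Abreu [1995].

**Lemma B.1.** *Let $W$ be as in (4.3), with $\Gamma$ or $M$ invertible, and let $\alpha=t/(m\log m)$. For bounded measurable $\Phi$, put $H(x)=\mathbb E\Phi(x+W)$. Then each of*
$$
t^2|\nabla H(x)|_\Gamma^2,\qquad\alpha^2\sum_i\langle w_i,\nabla H(x)\rangle^2,\qquad\frac\alpha\pi\sum_i\int_{\mathbb R}\big(H(x+rw_i)-H(x)\big)^2\frac{dr}{r^2}
$$
*is at most $\operatorname{Var}\Phi(x+W)$.*

*Proof.* Let $\phi_i(\xi_i)=\mathbb E[\Phi(x+W)\mid\xi_i]$ for $0\le i\le m$. By independence, $\sum_i\operatorname{Var}\phi_i(\xi_i)\le\operatorname{Var}\Phi(x+W)$. The first two bounds now follow from the Cramér–Rao inequality. The Fisher information for location is $I_d$ for the standard normal law and $1/2$ for the standard Cauchy law.

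For the third, let $Q_s$ be the Cauchy semigroup, and put
$$
\Lambda(\psi)(y)=\frac1\pi\int(\psi(y+r)-\psi(y))^2\frac{dr}{r^2}.
$$
For $0<s<1$, Jensen's inequality gives
$$
\frac d{ds}Q_s\big[(Q_{1-s}\phi_i)^2\big]=Q_s\Lambda(Q_{1-s}\phi_i)\ge\Lambda(Q_1\phi_i).
$$
Integrating in $s$ yields $\Lambda(Q_1\phi_i)(0)\le\operatorname{Var}\phi_i(\xi_i)$. Since $Q_1\phi_i(r)=H(x+\alpha rw_i)$, a change of variable completes the proof. $\square$

### B.2 An inequality on a chord

**Lemma B.2.** *Let $g$ and $\beta$ be Lipschitz on $[0,\ell]$, and let $J\ge1$ be an integer. Put*
$$
[g]^2=\int_0^\ell\!\!\int_0^\ell\frac{(g(r)-g(s))^2}{(r-s)^2}\,dr\,ds.
$$
*Then*
$$
\Big(\int_0^\ell g'\beta\Big)^2\le C\Big(J[g]^2+2^{-J}\int_0^\ell g'^2\Big)\Big(\beta(0)^2+\beta(\ell)^2+\int_0^\ell(\beta^2+\beta'^2)\Big).
$$

*Proof.* First let $\ell\le1$. Let $g_j$ be the mean of $g$ on $I_j=[0,2^{-j}\ell]$. By Jensen's inequality, $(g_j-g_{j+1})^2$ is at most the part of $[g]^2$ coming from $(I_j\setminus I_{j+1})\times I_{j+1}$. These sets are disjoint. Also $(g_J-g(0))^2\le2^{-J}\int g'^2$. Hence
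$$
(g(0)-g_0)^2\le2J[g]^2+2^{1-J}\int g'^2,
$$
and the same holds at $\ell$. Moreover $\int(g-g_0)^2\le\ell[g]^2/2$. The claim follows from
$$
\int g'\beta=\big[(g-g_0)\beta\big]_0^\ell-\int(g-g_0)\beta'.
$$

If $\ell>1$, divide $[0,\ell]$ into intervals with lengths in $[1/2,1]$. On each of them $\sup\beta^2\le C\int(\beta^2+\beta'^2)$. Apply the first case to each interval, and sum using the Cauchy–Schwarz inequality. $\square$

### B.3 A directional trace inequality

The proof below adapts the transport approach to trace inequalities of Maggi and Villani [2005], and uses the heat flow estimate of Otto and Villani [2000].

**Lemma B.3.** *Let $D\subset\mathbb R^{d+1}$ be a smooth convex body whose uniform law $\mu_D$ has Poincaré constant at most $C_0$. Suppose that $D_1=\{y:y\pm w/4\in D\}$ has volume at least $|D|/2$. Then, for $\beta\in C^1(D)$ and $L\ge1$,*
$$
\frac1{|D|}\int_{\partial D}\beta^2|\langle\mathbf n,w\rangle|\le CL\Big(\mathbb E_D\big[\beta^2+|\nabla\beta|^2\big]+e^{-L}\|\beta\|_{3,D}^2\Big),
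$$
*where $C$ depends only on $C_0$.*

*Proof.* Let $\mathcal W$ be the quadratic Wasserstein distance. We first show that every probability density $\phi$ with respect to $\mu_D$ such that $\|\phi\|_{3/2,D}\le2e^L$ satisfies
$$
\mathcal W(\phi\mu_D,\mu_D)\le CL.\tag{B.1}
$$
Let $\phi_s$ be its Neumann heat flow, and let $H(s)=\mathbb E_D[\phi_s\log\phi_s]$. The Poincaré inequality and interpolation between $L^1$ and $L^2$ give $\|\phi_s-1\|_{3/2,D}\le4e^{L-cs}$. By Jensen's inequality,
$$
H(s)\le3\log\|\phi_s\|_{3/2,D}\le3\log(1+4e^{L-cs}).
$$
The flow solves the continuity equation with velocity $-\nabla\log\phi_s$, so its Wasserstein speed is at most $\sqrt{-H'(s)}$. Split time into intervals of length $s_0=L/c$. Then
$$
\mathcal W(\phi\mu_D,\mu_D)\le\sum_{j\ge0}\sqrt{s_0H(js_0)}.
$$
Here $H(0)\le CL$, and $H(js_0)\le12e^{1-j}$ for $j\ge1$. This proves (B.1).

Now assume $\beta\not\equiv0$, and set
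$$
\delta=e^{-L}\|\beta\|_{3,D}^2,\qquad v=\mathbb E_D\beta^2+\delta,\qquad\phi=(\beta^2+\delta)/v.
$$
Then $\|\phi\|_{3/2,D}\le2e^L$. The uniform law $\mu_{D_1}$ has density at most $2$ with respect to $\mu_D$. Two applications of (B.1) give $\mathcal W(\phi\mu_D,\mu_{D_1})\le CL$.

Let $\nabla\Phi$ be the Brenier map from $\phi\mu_D$ to $\mu_{D_1}$. We may take $\Phi$ convex on $\mathbb R^{d+1}$, with all subgradients in the compact convex set $D_1$. By Theorem 4.4 of McCann [1997], its Alexandrov Hessian satisfies $\det\nabla^2\Phi=\phi|D_1|/|D|$ almost everywhere on $D$. Consequently,
$$
\operatorname{tr}\nabla^2\Phi-(d+1)\ge\log\det\nabla^2\Phi\ge\log\phi-\log2.\tag{B.2}
$$

Let $\Phi_j$ be smooth mollifications of $\Phi$. They are convex, and $\nabla\Phi_j$ takes values in $D_1$. For $y\in\partial D$, both points $\nabla\Phi_j(y)\pm w/4$ lie in $D$. Therefore
$$
\tfrac14|\langle\mathbf n,w\rangle|\le\langle\mathbf n,y-\nabla\Phi_j(y)\rangle.
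$$
Multiply by $\phi$ and apply the divergence theorem:
$$
\frac1{4|D|}\int_{\partial D}\phi|\langle\mathbf n,w\rangle|\le\mathbb E_D\langle\nabla\phi,y-\nabla\Phi_j\rangle+\mathbb E_D\big[\phi\,(d+1-\Delta\Phi_j)\big].
$$
Almost everywhere, $\nabla\Phi_j\to\nabla\Phi$ boundedly and $0\le\Delta\Phi_j\to\operatorname{tr}\nabla^2\Phi$. Use Fatou's lemma, (B.2), the inequality $\mathbb E_D[\phi\log\phi]\ge0$, and the Cauchy–Schwarz inequality. We obtain
$$
\frac1{4|D|}\int_{\partial D}\phi|\langle\mathbf n,w\rangle|\le\mathcal W(\phi\mu_D,\mu_{D_1})\Big(\mathbb E_D\frac{|\nabla\phi|^2}{\phi}\Big)^{1/2}+\log2.
$$
Finally, $\mathbb E_D[|\nabla\phi|^2/\phi]\le4\,\mathbb E_D|\nabla\beta|^2/v$. After multiplication by $v$, the right-hand side is at most $CL(v+\mathbb E_D|\nabla\beta|^2)$, as required. $\square$
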